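# On the Minimax Regret of GP-UCB for Matérn Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider noisy bandit optimization of a function in the Matérn reproducing kernel Hilbert space of smoothness $\nu$ in dimension $d$. The best known regret bound for GP-UCB, due to Whitehouse, Wu and Ramdas, has exponent $\frac{\nu+2d}{2\nu+2d}$. The minimax exponent is $\frac{\nu+d}{2\nu+d}$, and it has remained open whether GP-UCB can attain it. We show that it can. Run with the Matérn kernel itself, GP-UCB is minimax optimal up to logarithms for all $\nu\le2$ and all $d$, provided the maximum is not attained on the boundary. Run with a squared exponential kernel of suitable lengthscale, it is optimal up to logarithms for all $\nu$ and $d$, with no further condition. We also strictly lower the known exponent for the Matérn kernel itself on the cube, for all $\nu$ and $d$ and wherever the maximum lies. The main tool is a confidence bound that depends only on local information gain.

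## 1 Introduction

A learner wishes to maximize an unknown function $f^*$ on a compact set $\mathcal X\subset[0,1]^d$. In round $t$ it queries $X_t\in\mathcal X$ and receives $Y_t=f^*(X_t)+\epsilon_t$. With $x^*$ a maximizer, its regret is
$$R_T=\sum_{t=1}^T\Delta(X_t),\qquad \Delta(x):=f^*(x^*)-f^*(x).$$
Let $k$ be a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$, and let $H$ be its reproducing kernel Hilbert space (RKHS). The following is in force throughout.

**Assumption 1.** (a) $\|f^*\|_H\le D$. (b) Each $\epsilon_t$ is $\sigma$-subGaussian given $X_{1:t}$ and $Y_{1:t-1}$.

On the cube, no algorithm has worst-case regret of smaller order than $T^{\frac{\nu+d}{2\nu+d}}$ [14]. Algorithms that collect data in stages match this up to logarithms [12, 20]. The simpler GP-UCB rule [16] queries the point where the posterior mean plus a multiple of the posterior standard deviation is largest. Whitehouse, Wu and Ramdas [23] proved that a polynomially large regularizer gives it regret $\widetilde O(T^{\frac{\nu+2d}{2\nu+2d}})$. To our knowledge this is still the best bound; see [22].

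Recent work explains why progress has been hard. For general kernels and adaptive designs, the information gain cannot be removed from the confidence width [5, 10]. Under a uniform confidence assumption, polynomially large tuning parameters force a polynomial loss [22]. Whether polylogarithmic tuning can reach the Matérn minimax rate is listed as open by Xu [24], and the question goes back to [19].

### 1.1 Contributions

1. In Section 3 we prove a confidence bound for the ordinary Matérn posterior that involves only the information gain of small balls (Theorem 1). It applies whenever the posterior variance is small enough to screen out distant noise.

2. In Section 4 we show that the queries of GP-UCB create this screening. This and related localization arguments give the bounds below.

| Result | Kernel used | Conditions | Exponent of $T$ |
|---|---|---|---|
| [23] | Matérn | $\nu>1/2$ | $\frac{\nu+2d}{2\nu+2d}$ |
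| Theorem 2 | Matérn | $\nu\le2$, no maximizer on $\partial\mathcal X$ | $\frac{\nu+d}{2\nu+d}$ (optimal) |
| Theorem 3 | Matérn | any $\nu$; cube or Lipschitz domain | strictly below $\frac{\nu+2d}{2\nu+2d}$ |
| Theorem 4 | squared exponential | none | $\frac{\nu+d}{2\nu+d}$ (optimal) |

Every row holds in all dimensions. In each case the algorithm fits one posterior to all the data and maximizes the usual index over all of $\mathcal X$.

## 2 Background and Problem Statement

**Notation.** Fix $T\ge3$ and $\delta\in(0,1)$, and put
$$L=\log(T/\delta),\qquad m=\nu+\frac d2,\qquad \alpha=\frac d{2\nu+d}.$$
We write $B(y,r)$ for a closed ball and $\mathcal X^c$ for $\mathbb R^d\setminus\mathcal X$. Constants $c,C$ may change between lines. They may depend on $k,d,D,\sigma,\mathcal X$ and on parameters declared fixed, but never on $T,\delta$, the regularizer or $f^*$. Note that $0\le\Delta\le2D$ on $\mathcal X$.

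**The Matérn space.** Every function in the RKHS on $\mathcal X$ extends to $\mathbb R^d$ with the same norm, so we take $H$ to be the RKHS on $\mathbb R^d$. With the unitary Fourier transform,
$$\langle u,v\rangle_H=\int P(\xi)\,\hat u(\xi)\overline{\hat v(\xi)}\,d\xi,\qquad P(\xi)=c_0(\kappa^2+|\xi|^2)^m,$$
for some $c_0,\kappa>0$. For $h>0$, let $u_h$ be the part of $u$ with frequencies $|\xi|\le1/h$. Cauchy–Schwarz gives
$$\|u-u_h\|_\infty\le Ch^\nu\|u\|_H,\qquad \|\partial^\gamma u_h\|_\infty\le Ch^{\nu-|\gamma|}\|u\|_H\quad\text{for }|\gamma|=\lfloor\nu\rfloor+1.\tag{1}$$

**Ridge regression.** Fix a regularizer $\rho\ge1$. Write $k_x=k(\cdot,x)$ and $V_t=\sum_{i\le t}k_{X_i}k_{X_i}^\top$. The posterior mean and variance are
$$f_t=(\rho\,\mathrm{id}+V_t)^{-1}\sum_{i\le t}Y_ik_{X_i},\qquad s_t(x)^2=\rho\,\langle k_x,(\rho\,\mathrm{id}+V_t)^{-1}k_x\rangle_H.$$
We work with the inner product
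$$\langle u,v\rangle_t=\langle u,v\rangle_H+\rho^{-1}\sum_{i\le t}u(X_i)v(X_i).$$
In it, evaluation at $x$ is represented by $g_{t,x}=\rho(\rho\,\mathrm{id}+V_t)^{-1}k_x$, and $\|g_{t,x}\|_t=s_t(x)$. The function $s_t$ is nonincreasing in $t$, and
$$|u(x)|\le s_t(x)\|u\|_t,\qquad (1+t)^{-1/2}\le s_t(x)\le1.\tag{2}$$
The lower bound follows by taking $u=k_x$. Since $f_t(x)=\rho^{-1}\sum_{i\le t}Y_i\,g_{t,x}(X_i)$, we have
$$f_t(x)-f^*(x)=\rho^{-1}\sum_{i\le t}\epsilon_i\,g_{t,x}(X_i)-\langle f^*,g_{t,x}\rangle_H.\tag{3}$$
The last term is at most $Ds_t(x)$ in absolute value.

**Local information gain.** For a Borel set $E$, define
$$\Gamma_t(E)=\log\det\Big(\mathrm{id}+\rho^{-1}\sum_{i\le t:\,X_i\in E}k_{X_i}k_{X_i}^\top\Big).$$
This is monotone and subadditive in $E$. The next two facts, like (2), hold for any continuous kernel with $k(x,x)=1$.

**Fact 1** ([1, Corollary 3.5]; [23, Theorem 1]). *Fix $E$. With probability at least $1-\delta$, for all $t$ and all $u\in H$,*
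$$\Big|\rho^{-1}\sum_{i\le t:\,X_i\in E}\epsilon_iu(X_i)\Big|\le\frac{\sigma}{\sqrt\rho}\,\|u\|_t\sqrt{\Gamma_t(E)+2\log(1/\delta)}.$$

This is the cited inequality for the predictable vectors $\mathbf 1\{X_i\in E\}k_{X_i}$, followed by Cauchy–Schwarz.

**Fact 2** (Elliptical potential [2]; [23, Lemma 5]). $\sum_{i\le t:\,X_i\in E}s_{i-1}(X_i)^2\le2\rho\,\Gamma_t(E)$.

The restriction to $E$ is valid because discarding data increases variances. Fact 1 and (3) give the standard bound: with probability at least $1-\delta$, for all $t$,
$$|f_t-f^*|\le\Big(D+\frac\sigma{\sqrt\rho}\sqrt{\Gamma_t(\mathcal X)+2\log(1/\delta)}\Big)s_t.\tag{4}$$

The following estimates are proved in Appendix B. The global bound in (a) is due to [8].

**Lemma 1.** *Let $t\le T$. Suppose $E$ lies in a ball of radius $r$ and contains $n$ of the first $t$ queries.*

*(a) $\Gamma_t(E)\le C\log T+C(nr^{2\nu}/\rho)^\alpha$. Also, $\Gamma_t(\mathcal X)\le C(t/\rho)^\alpha$.*

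*(b) If these $n$ queries all satisfy $s_{i-1}(X_i)\ge\lambda>0$, then $\Gamma_t(E)\le C\log T+C(r^\nu/\lambda)^{d/\nu}$.*

By Fact 2, Lemma 1(a) and Cauchy–Schwarz,
$$\sum_{t\le T}s_{t-1}(X_t)\le C\,\mathcal R(\rho),\qquad\text{where }\ \mathcal R(\rho):=T^{\frac{\nu+d}{2\nu+d}}\rho^{\frac{\nu}{2\nu+d}}=\sqrt{\rho T(T/\rho)^\alpha}.\tag{5}$$
The rate of [23] is $\mathcal R(T^{\alpha/(1+\alpha)})$. That choice of $\rho$ keeps $\Gamma_T(\mathcal X)/\rho$ in (4) bounded. Our task is to justify a smaller $\rho$.

## 3 Self-Normalized Concentration under Screening

Fix $r_0\in(0,1]$. A *scale function* is a deterministic $1$-Lipschitz map $\ell:\mathbb R^d\to[\ell_{\min},r_0]$, with $\ell_{\min}>0$, that equals $r_0$ at every point within distance $r_0$ of $\mathcal X^c$.

**Theorem 1 (Localized confidence bound).** *There are $\eta,C>0$, depending only on $k,d,r_0$, with the following property. Let $\ell$ be a scale function and let $p\in[0,\nu]$. With probability at least $1-\delta$, at every time $t$ such that*
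$$s_t\le\eta\,\ell^\nu\quad\text{on }\mathcal X,\tag{6}$$
*we have, for all $x\in\mathcal X$,*
$$|f_t(x)-f^*(x)|\le s_t(x)\left[D+\frac{C\sigma}{\sqrt\rho}\sup_{y\in\mathbb R^d}\Big(\frac{\ell(x)}{\ell(y)}\Big)^p\sqrt{\Gamma_t\big(B(y,\tfrac12\ell(y))\big)+\log\frac2{\ell_{\min}\delta}}\,\right].$$

For $p=0$, this replaces the global information gain in (4) by the largest local one. A bump of width $\ell$ and unit norm has height of order $\ell^\nu$, so (6) says that the data can detect such bumps. The design may be arbitrarily adaptive.

*Proof sketch.* Cut the noise part of $f_t$ into pieces with a smooth partition of unity at scale $\ell$. Multiplication by a cutoff is symmetric for the data part of $\langle\cdot,\cdot\rangle_t$, whatever the design. The pieces therefore interact only through commutators with $P$. These have lower order than $P$, and (6) makes them small. What remains for each piece is its own noise, which Fact 1 controls. The full proof is in Appendix B. ∎

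## 4 Regret Analysis of GP-UCB

> **Algorithm 1 (GP-UCB).** Input: a kernel, a regularizer $\rho$, and multipliers $b_1,\dots,b_T$.
>
> For $t=1,\dots,T$, query any $X_t\in\arg\max_{x\in\mathcal X}\{f_{t-1}(x)+b_ts_{t-1}(x)\}$.

This is the algorithm of [23], with ellipsoid radii $U_{t-1}=\sqrt\rho\,b_t$. Our first regret bound uses one further assumption.

**Assumption 2.** There is a fixed $\Delta_0>0$ such that $\Delta\ge\Delta_0$ on $\partial\mathcal X$.

Any $f^*$ with no maximizer on the boundary satisfies this for some $\Delta_0$. We assume nothing about uniqueness of the maximizer or curvature near it.

**Theorem 2 (Optimal rate with the Matérn kernel).** *Let $\nu\le2$ and let Assumption 2 hold. Put $G=1$ if $\nu<2$ and $G=\sqrt{\log T}$ if $\nu=2$. There are constants $C_1,C_2,C$ such that the following holds whenever*
$$b\ge C_1G,\qquad\rho\ge C_2\,(L+b^{d/\nu}).$$
*Run Algorithm 1 with kernel $k$, regularizer $\rho$ and $b_t\equiv b$. With probability at least $1-\delta$,*
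$$|f_t-f^*|\le(D+1)s_t\ \text{ on }\mathcal X\text{ for all }t\le T,\qquad\text{and}\qquad R_T\le Cb\,\mathcal R(\rho).$$

**Corollary 1.** *Under Assumption 2 with $\nu<2$, a constant multiplier and a regularizer of order $L$ give, with probability at least $1-\delta$,*
$$R_T\le C\,T^{\frac{\nu+d}{2\nu+d}}\,\big(\log(T/\delta)\big)^{\frac\nu{2\nu+d}}.$$

This covers the Matérn-$\frac12$ and Matérn-$\frac32$ kernels in every dimension. The learner need not know $\Delta_0$, $D$ or $\sigma$. The choice $b=\log T$, $\rho=L^{2+d/\nu}$ meets the conditions of Theorem 2 for all large $T$ and costs only logarithms. Assumption 2 does not lower the minimax exponent; see the end of Appendix C.

*Proof sketch for Theorem 2.* We use induction on $t$. While the confidence bound holds, GP-UCB keeps $s_t\lesssim\Delta/b+\lambda$, where $\lambda$ is the smallest standard deviation at any query so far. It also queries only where the reverse inequality holds. Since $\Delta\ge0$ and $\nu\le2$, the function $(\Delta+b\lambda)^{1/\nu}$ is comparable to a scale function. The upper bound on $s_t$ then gives (6), and the lower bound limits every local information gain. Theorem 1 renews the confidence bound. The full proof is in Appendix C. ∎

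For general $\nu$, we create screening by using a large multiplier in the early rounds.

**Theorem 3 (A smaller exponent for every Matérn kernel).** *Let $\nu>0$, and let $b=C_1\sqrt L$ for a sufficiently large constant $C_1$. Run Algorithm 1 with kernel $k$, taking $b_t=Tb$ for $t\le T_0$ and $b_t=b$ afterwards. In each case below, $R_T\le C\sqrt L\,\mathcal R(\rho)$ with probability at least $1-\delta$.*

*(a) The boundary $\partial\mathcal X$ can be covered by $Cr^{1-d}$ balls of radius $r$ for every $r\le1$, and*
$$T_0=\lceil\sqrt T\rceil,\qquad\rho=T^{\frac\alpha{1+\alpha}-\theta},\qquad\theta=\frac{(1-\alpha)^3}{16m(2m+d+1)(1+\alpha)}.$$
*The regret exponent is then $\frac{\nu+2d}{2\nu+2d}-\frac{\nu\theta}{2\nu+d}$.*

*(b) $B(x^*,2r_0)\subset\mathcal X$ for a fixed $r_0>0$, and*
$$T_0=\lceil\mathcal R(\rho)\rceil,\qquad\rho=T^{\frac{\alpha'}{1+\alpha'}},\qquad\alpha'=\frac{\alpha(1+\alpha^2)}2.$$

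The gain in (a) is small, but it holds over the entire RKHS ball on the cube. The gain in (b) is more substantial. For $\nu=5/2$ and $d=1$ the exponent drops from $0.643$ to $0.616$, against a minimax value of $0.583$. The proof is in Appendix D.

Finally, a change of kernel gives the optimal exponent in full generality. The function $f^*$ still satisfies only Assumption 1 for the Matérn space $H$.

**Theorem 4 (Optimal rate for every Matérn class).** *Let $\nu>0$ and $h=T^{-1/(2\nu+d)}$. Run Algorithm 1 with*
$$\tilde k(x,y)=\exp\Big(-\frac{|x-y|^2}{2h^2}\Big),\qquad\rho=1,\qquad b_t\equiv C_1L^{(3d+1)/2},$$
*where $C_1$ is a sufficiently large constant. With probability at least $1-\delta$,*
$$R_T\le CL^{3d+2}\,T^{\frac{\nu+d}{2\nu+d}}.$$

*Proof sketch.* For this kernel and any design, data farther than about $hL^{3/2}$ from $x$ have negligible influence on $f_t(x)$. On that scale the model has polylogarithmic information gain and approximation error $O(h^\nu)$. Approximation error may destroy optimism once a region is heavily sampled. However, each doubling of the largest local sample count lowers our bound on the maximal index by only $\widetilde O(h^\nu)$. The full proof is in Appendix E. ∎

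## 5 Conclusion

GP-UCB can attain the Matérn minimax rate, up to logarithms, without batching, elimination or partitioning. Theorem 2 answers the question in [24] affirmatively for $\nu\le2$ and maxima away from the boundary. In that range it also gives confidence bounds free of the information gain, as sought in [19], along the algorithm's own trajectory.

Two limitations remain. We do not know whether the Matérn kernel itself gives the optimal exponent when $\nu>2$ or when the maximum is on the boundary. There, Theorem 3 only narrows the gap, and Theorem 4 closes it with a different kernel. Also, our arguments use the geometry of $\mathbb R^d$, so they do not improve the bound of [23] for kernels known only through their eigendecay.

## Appendix A: Related Work

The frequentist analyses of GP-UCB in [16, 3, 23] all use confidence widths that contain the global information gain. The lower bounds of [10, 5] use specially constructed kernels and designs, so they do not conflict with Theorem 2. Under their assumptions, Wang and Zhang [22] prove a regret lower bound of order $\mathcal R(\rho b^2)$. For constant $b$ this has the same form as our upper bound.

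Janz, Burt and González [9] exploit the small information gain of small cubes by fitting a separate model in each cube. Our partition appears only in the analysis. Iwazaki [6] uses the concentration of GP-UCB's queries to improve Bayesian regret bounds. In the noiseless problem, Liu [13] assigns queries to cubes sized by their gaps, uses nonnegativity of the gap, and compares indices much as in (11) below.

Screening is a classical phenomenon in kriging [18]. Schäfer, Sullivan and Owhadi [15] prove quantitative versions for well-spread points, building on cutoff arguments from elliptic equations. Theorem 1 brings this type of argument to noisy adaptive designs, variable scales and fractional smoothness.

The proof of Theorem 3 splits regret into an optimism term and an online prediction error, as in [25]. For Theorem 4, rescaled smooth priors are known from regression [21], and Janz [7] tunes the lengthscale of GP-UCB. Lemma 4 uses the conjugation method of Combes and Thomas [4]. The approximation term in (13) is standard for misspecified linear bandits, where it is usually added to the confidence width [11].

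## Appendix B: Technical Lemmas for Theorem 1

**Proof of Lemma 1.** Cover the ball by $N^d$ cubes of side $h=2r/N$. Let $q$ be the number of monomials of degree at most $\lfloor\nu\rfloor$. Consider the $qN^d$ bounded functionals that send $u$ to the corresponding Taylor coefficients of $u_h$ at the cube centres. If they all vanish at $u$, then (1) gives $|u|\le C(r/N)^\nu\|u\|_H$ on $E$. So every $k_x$ with $x\in E$ lies within $C(r/N)^\nu$ of one subspace of dimension at most $qN^d$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_{i\le t:X_i\in E}k_{X_i}k_{X_i}^\top$. It follows that
$$\sum_{j>qN^d}\mu_j\le Cn(r/N)^{2\nu}.$$
For $j\ge2q$, take $N=\lfloor(j/2q)^{1/d}\rfloor$ to get $\mu_j\le Cnr^{2\nu}j^{-1/\alpha}$. Every eigenvalue is also at most $n$. Since $\int_0^\infty\log(1+az^{-1/\alpha})\,dz=Ca^\alpha$,
$$\Gamma_t(E)\le2q\log(1+n/\rho)+C(nr^{2\nu}/\rho)^\alpha.$$
This gives (a), using $\log(1+z)\le Cz^\alpha$ for the global bound.

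For (b), Fact 2 gives $n/\rho\le2\Gamma_t(E)/\lambda^2$. Hence $\Gamma_t(E)\le C\log T+C(\Gamma_t(E)r^{2\nu}/\lambda^2)^\alpha$. The claim follows because $\alpha/(1-\alpha)=d/(2\nu)$. ∎

For a real multiplier $\psi$, define
$$\mathcal C_\psi(u,v)=\langle\psi u,v\rangle_H-\langle u,\psi v\rangle_H.$$
Then $\mathcal C_\psi(u,u)=0$. Because the data terms cancel, we also have
$$\langle\psi u,v\rangle_t=\langle u,\psi v\rangle_t+\mathcal C_\psi(u,v).\tag{7}$$

**Lemma 2.** *Let $r\in(0,1]$, and let $\psi$ be $\phi$ or $1-\phi$ for a real $\phi\in C_c^\infty(\mathbb R^d)$. Put*
$$M=1+\int(1+r|\xi|)^{2m}|\hat\phi(\xi)|\,d\xi,\qquad N_r(u)=\big(\|u\|_H+r^{-m}\|u\|_2\big)^{1-\frac1{2m}}\big(r^{-m}\|u\|_2\big)^{\frac1{2m}}.$$
*For $u,v\in H$, with constants depending only on $k$ and $d$:*

*(a) $\|\psi u\|_H\le CM(\|u\|_H+r^{-m}\|u\|_2)$.*

*(b) $|\mathcal C_\psi(u,v)|\le CM\,N_r(u)N_r(v)$.*

*(c) If the supports of $u$ and $v$ are a positive distance apart, then*
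$$|\langle u,v\rangle_H|\le C\iint\frac{|u(y)|\,|v(z)|}{|y-z|^{2\nu+2d}}\,dy\,dz.$$

*Proof.* It suffices to treat $\psi=\phi$. Write $[\xi]=r^{-1}+|\xi|$ and $\omega=1+r|\xi-\zeta|$. Every $\xi'$ on the segment from $\xi$ to $\zeta$ satisfies $[\xi']\le\omega\min([\xi],[\zeta])$. Also,
$$\|[\cdot]^m\hat u\|_2\le C(\|u\|_H+r^{-m}\|u\|_2).$$
Part (a) follows from $P(\xi)^{1/2}\le C\omega^m[\zeta]^m$ and Young's convolution inequality.

For (b), write
$$\mathcal C_\phi(u,v)=(2\pi)^{-d/2}\iint\big(P(\xi)-P(\zeta)\big)\hat\phi(\xi-\zeta)\,\hat u(\zeta)\overline{\hat v(\xi)}\,d\zeta\,d\xi.$$
Since $2m>1$ and $|\nabla P(\xi')|\le C[\xi']^{2m-1}$, the mean value theorem gives
$$|P(\xi)-P(\zeta)|\le Cr^{-1}\omega^{2m}[\xi]^{m-1/2}[\zeta]^{m-1/2}.$$
Now apply Young's inequality. By Hölder's inequality, $r^{-1/2}\|[\cdot]^{m-1/2}\hat u\|_2\le CN_r(u)$, and likewise for $v$.

For (c), note that $|\partial^\gamma P(\xi)|\le C_\gamma(1+|\xi|)^{2m-|\gamma|}$ for all $\gamma$. Away from the origin, the inverse Fourier transform of such a symbol is a function bounded by $C|z|^{-d-2m}$ [17, Chapter VI, §4, Proposition 1]. Here $d+2m=2\nu+2d$. This proves (c) for test functions, and truncation and mollification give the general case. ∎

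**Proof of Theorem 1.** Constants here depend only on $k,d,r_0$. We take $\eta\le1$.

*Step 1: a partition of unity.* Choose a maximal family of points $y_j\in\mathbb R^d$ for which the balls $B(y_j,\ell_j/20)$ are disjoint, where $\ell_j=\ell(y_j)$. By maximality and the Lipschitz property, the balls $B(y_j,\ell_j/8)$ cover $\mathbb R^d$.

Call $i$ and $j$ *neighbours* if $B(y_i,\ell_i/2)$ meets $B(y_j,\ell_j/2)$. Neighbours satisfy $\ell_i\le3\ell_j$, so a volume comparison shows that each index has at most $C$ neighbours. Normalizing bump functions therefore gives smooth $\psi_j\ge0$ with
$$\sum_j\psi_j=1,\qquad\operatorname{supp}\psi_j\subset B(y_j,\ell_j/4),\qquad|\partial^\gamma\psi_j|\le C_\gamma\ell_j^{-|\gamma|}.$$

Label as $1,\dots,J$ the indices with $\operatorname{dist}(y_j,\mathcal X^c)>r_0$. Their cutoffs are supported in $\mathcal X$, and $J\le C\ell_{\min}^{-d}$. All other indices have $\ell_j=r_0$. Merge them into one index $0$, with $\psi_0=1-\sum_{j=1}^J\psi_j$ and $\ell_0=r_0$. Index $0$ inherits their neighbours. These have scale at least $r_0/3$, so there are at most $C$ of them.

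For every $j\in\{0,\dots,J\}$ we now have:

- $\frac34\ell_j\le\ell\le\frac54\ell_j$ on $\operatorname{supp}\psi_j$.
- The support of $\psi_j$ is at distance at least $\ell_j/4$ from the support of any non-neighbour.
- Lemma 2 applies to $\psi_j$ with $r=\ell_j$ and $M\le C$. For $j\ge1$ this follows by scaling. For $j=0$, the function $1-\psi_0$ is supported in $[0,1]^d$ and has derivatives bounded by $C_\gamma r_0^{-|\gamma|}$.

*Step 2: local noise.* Put $e=(\rho\,\mathrm{id}+V_t)^{-1}\sum_{i\le t}\epsilon_ik_{X_i}$. Then $\langle e,v\rangle_t=\rho^{-1}\sum_{i\le t}\epsilon_iv(X_i)$, and $e(x)$ is the noise term in (3).

Apply Fact 1 to the $J+1$ supports, with a union bound. The set $\mathcal X\cap\operatorname{supp}\psi_0$ is covered by $C$ balls $B(y,\ell(y)/2)$ with $\ell(y)=r_0$. So with probability at least $1-\delta$, for all $t$, all $j$ and all $v\in H$,
$$|\langle e,\psi_jv\rangle_t|\le W\ell_j^p\,\|\psi_jv\|_t,\tag{8}$$
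where
$$W=\frac{C\sigma}{\sqrt\rho}\sup_y\ell(y)^{-p}\sqrt{\Gamma_t\big(B(y,\ell(y)/2)\big)+\log\frac2{\ell_{\min}\delta}}.$$
The rest of the proof is deterministic.

*Step 3: size of the pieces.* Fix $t$ satisfying (6). Put
$$e_j=\psi_je,\qquad a_j=\|e_j\|_t,\qquad A=\max_{0\le j\le J}a_j\ell_j^{-p}<\infty.$$
For $j\ge1$, (2) and (6) give
$$\|e_j\|_\infty\le C\eta\ell_j^\nu a_j,\qquad\|e_j\|_2\le C\eta\ell_j^ma_j,\qquad\|e_j\|_1\le C\eta\ell_j^{\nu+d}a_j.\tag{9}$$
For $j=0$ we only use $\|e_0\|_\infty+\|e_0\|_2\le Ca_0$. By (7) and $\mathcal C_{\psi_j}(e_j,e_j)=0$,
$$a_j^2=\langle e,\psi_je_j\rangle_t+\sum_{i\ne j}\mathcal C_{\psi_j}(e_i,e_j).\tag{10}$$
Lemma 2(a) and $0\le\psi_j\le1$ give $\|\psi_je_j\|_t\le Ca_j$. By (8), the first term of (10) is at most $CW\ell_j^pa_j$.

*Step 4: neighbours.* Let $i\ne j$ be neighbours. Their scales are comparable, and at least one of the two indices is nonzero. Lemma 2(b) and the $L^2$ bounds above give
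$$|\mathcal C_{\psi_j}(e_i,e_j)|\le C\eta^{1/(2m)}a_ia_j.$$
In total, neighbours contribute at most $C\eta^{1/(2m)}A\ell_j^pa_j$ to (10).

*Step 5: non-neighbours.* Here $\psi_je_i=0$, so $\mathcal C_{\psi_j}(e_i,e_j)=-\langle e_i,\psi_je_j\rangle_H$. By Lemma 2(c), these terms total at most
$$C\iint_{|y-z|\ge\ell_j/4}\frac{|e_j(y)|\sum_{i\ne j}|e_i(z)|}{|y-z|^{2\nu+2d}}\,dz\,dy.$$

Suppose $j\ge1$. Bounded overlap and the sup-norm bounds give $\sum_i|e_i(z)|\le CA\,\ell(z)^{\nu+p}$. Wherever the integrand is nonzero, $\ell(z)\le\ell(y)+|y-z|\le6|y-z|$. So the total is at most
$$CA\|e_j\|_1\int_{|w|\ge\ell_j/4}|w|^{p-\nu-2d}\,dw\le CA\|e_j\|_1\,\ell_j^{p-\nu-d}\le C\eta A\ell_j^pa_j.$$

Suppose $j=0$. Then $\sum_{i\ge1}|e_i|$ is supported in $[0,1]^d$ and is at most $C\eta A$. Since $\|e_0\|_\infty\le a_0$ and $\ell_0=r_0$, the same bound follows.

*Step 6: absorption.* Substituting into (10) gives $a_j\le C\ell_j^p(W+\eta^{1/(2m)}A)$ for all $j$. Choose $\eta$ so that $C\eta^{1/(2m)}\le\frac12$. Then $A\le CW$. By (2),
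$$|e(x)|\le s_t(x)\sum_{j:\,\psi_j(x)\ne0}a_j\le CW\ell(x)^ps_t(x).$$
Together with (3), this proves the theorem. ∎

## Appendix C: Proof of Theorem 2

We begin with a consequence of the selection rule. Suppose $|f_{i-1}-f^*|\le\frac12b_is_{i-1}$ on $\mathcal X$. Comparing the index at $y\in\mathcal X$ with the index at $X_i$ gives
$$\tfrac12b_is_{i-1}(y)-\Delta(y)\le\tfrac32b_is_{i-1}(X_i)-\Delta(X_i).$$
Taking first $y=x^*$ and then general $y$, we obtain
$$\Delta(X_i)\le\tfrac32b_is_{i-1}(X_i),\qquad s_{i-1}(y)\le\frac{2\Delta(y)}{b_i}+3s_{i-1}(X_i).\tag{11}$$

Constants in this appendix do not depend on $b$. We take $C_1\ge2(D+1)$ and $C_2\ge1$.

*Step 1: regularity of the gap.* The ball of radius $D$ in $H$ is uniformly equicontinuous. By Assumption 2, there is a constant $r_0\in(0,1]$ with $r_0^\nu\le\Delta_0/2$ such that $\Delta\ge\Delta_0/2$ at all points of $\mathcal X$ within $2r_0$ of $\mathcal X^c$.

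Cauchy–Schwarz in frequency gives
$$|f^*(z+w)+f^*(z-w)-2f^*(z)|\le C\Big(\int\frac{\min(1,|w|^4|\xi|^4)}{P(\xi)}\,d\xi\Big)^{1/2}.$$
The right side is at most $C|w|^\nu$ if $\nu<2$, and at most $C|w|^2\sqrt{\log(e+1/|w|)}$ if $\nu=2$. In both cases it is at most $CG(|w|^\nu+1/T)$.

We claim that, for all $y,z\in\mathcal X$,
$$\Delta(y)\le CG\big(\Delta(z)+|y-z|^\nu+1/T\big).$$
If $2z-y\in\mathcal X$, this follows from the second-difference bound and $\Delta(2z-y)\ge0$. Otherwise $\operatorname{dist}(z,\mathcal X^c)\le|y-z|$. Then either $|y-z|>2r_0$ or $\Delta(z)\ge\Delta_0/2$, and the claim follows from $\Delta(y)\le2D$.

*Step 2: scale functions.* For $y\in\mathbb R^d$, put
$$\ell_*(y)=\inf_{z\in\mathcal X}\big\{\Delta(z)^{1/\nu}+|y-z|\big\}.$$
This function is $1$-Lipschitz, and $\ell_*^\nu\le\Delta\le CG(\ell_*^\nu+1/T)$ on $\mathcal X$. If $y$ is within $r_0$ of $\mathcal X^c$, every $z\in\mathcal X$ has either $|y-z|\ge r_0$ or $\Delta(z)\ge r_0^\nu$. So $\ell_*(y)\ge r_0$ there.

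Consider the radii $r=2^{-j}r_0$, $j\ge0$, with $r^\nu\ge T^{-1/2}$. For each of them, $\ell_r=\min(r_0,\max(r,\ell_*))$ is a scale function, and
$$\Delta\le CG\,\ell_r^\nu,\qquad r^\nu\le\ell_r^\nu\le\max(r^\nu,\Delta)\qquad\text{on }\mathcal X.\tag{12}$$
There are $O(\log T)$ such radii. Take a union bound over (4) and over Theorem 1 for each $\ell_r$ with $p=0$. This gives an event of probability at least $1-\delta$ on which all these bounds hold, with logarithmic terms at most $CL$. We work on this event.

*Step 3: induction.* The bound $|f_t-f^*|\le(D+1)s_t$ holds at $t=0$. Let $1\le t\le T$ and suppose it holds at all earlier times. Then (11) holds for every $i\le t$. Put $\lambda=\min_{i\le t}s_{i-1}(X_i)$, so that $\lambda\ge T^{-1/2}$ by (2). We show that
$$|f_t-f^*|\le\Big(D+C\sqrt{(L+b^{d/\nu})/\rho}\Big)s_t\quad\text{on }\mathcal X.$$
For large $C_2$, this completes the induction.

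If $b\lambda\ge r_0^\nu$, then Lemma 1(b) gives $\Gamma_t(\mathcal X)\le C(L+b^{d/\nu})$, and the claim follows from (4).

Otherwise, choose $r$ from our list with $b\lambda\le r^\nu<2^\nu b\lambda$. By (11), (12) and monotonicity of the variance,
$$s_t\le\frac{2\Delta}b+3\lambda\le\frac{CG}b\,\ell_r^\nu\quad\text{on }\mathcal X.$$
For large $C_1$, this implies (6). Also, by (11) and (12), every $i\le t$ satisfies
$$\ell_r(X_i)^\nu\le\max\{2^\nu b\lambda,\Delta(X_i)\}\le Cb\,s_{i-1}(X_i).$$
On $B(y,\ell_r(y)/2)$ we have $\ell_r\ge\ell_r(y)/2$. So each query in this ball had $s_{i-1}(X_i)\ge c\,\ell_r(y)^\nu/b$. Lemma 1(b) gives
$$\Gamma_t\big(B(y,\ell_r(y)/2)\big)\le C(L+b^{d/\nu})\quad\text{for every }y\in\mathbb R^d.$$
The claim now follows from Theorem 1.

*Step 4: regret.* We have shown that (11) holds in every round. Summing its first inequality and using (5) gives $R_T\le Cb\,\mathcal R(\rho)$. ∎

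**The lower bound under Assumption 2.** The bump argument of [14] still applies. Let $\mathcal X=[0,1]^d$, let the noise be $N(0,\sigma^2)$, and let $\Delta_0$ be a small constant. Fix a smooth $\phi$ with $0\le\phi\le\Delta_0$ and $\|\phi\|_H\le D/2$ that vanishes on $\partial\mathcal X$ and equals $\Delta_0$ on $[\frac14,\frac34]^d$.

Put $h=T^{-1/(2\nu+d)}$. In the inner cube, place $N\asymp h^{-d}$ disjointly supported bumps of height $ch^\nu$ and norm at most $D/2$. Adding any one of them to $\phi$ gives a function satisfying both assumptions.

For any algorithm run on $\phi$, some bump receives at most $T/N$ queries in expectation. Adding that bump changes the law of the history by Kullback–Leibler divergence at most $c^2h^{2\nu}T/(2\sigma^2N)=O(c^2)$. Take $c$ small and $T$ large. By the Markov and Pinsker inequalities, with probability at least $\frac12$ on the new function, at least half the queries miss the bump. The regret is then at least $\frac c2Th^\nu=\frac c2T^{\frac{\nu+d}{2\nu+d}}$.

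## Appendix D: Technical Lemmas for Theorem 3

We need a confidence bound only at $x^*$, because errors at the queries are small on average. The next lemma is a standard consequence of the ridge regression identity in [26].

**Lemma 3.** *Let $z_t=f_{t-1}(X_t)-f^*(X_t)$. With probability at least $1-\delta$,*
$$\sum_{t\le T}z_t^2\le C\big(\rho+\Gamma_T(\mathcal X)+L\big).$$

*Proof.* Let $J_t(u)=\rho\|u\|_H^2+\sum_{i\le t}(Y_i-u(X_i))^2$ and $w_t=s_{t-1}(X_t)^2/\rho\le1$. Completing the square gives
$$\min J_t-\min J_{t-1}=\frac{(\epsilon_t-z_t)^2}{1+w_t}.$$
Sum over $t$ and use $\min J_T\le J_T(f^*)$. With $Z=\sum_tz_t^2/(1+w_t)$, this yields
$$Z\le\rho D^2+\sum_t\frac{2\epsilon_tz_t}{1+w_t}+\sum_tw_t\epsilon_t^2.$$

Both $z_t$ and $w_t$ are predictable. The subGaussian exponential supermartingale with parameter $1/(4\sigma^2)$ bounds the first sum by $Z/2+4\sigma^2\log(2/\delta)$, with probability at least $1-\delta/2$.

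Conditionally on the past, $\mathbb E\,e^{\epsilon_t^2/(4\sigma^2)}\le\sqrt2$. Jensen's inequality then gives $\mathbb E\,e^{w_t\epsilon_t^2/(4\sigma^2)}\le e^{w_t}$. So the second sum is at most $4\sigma^2(\sum_tw_t+\log(2/\delta))$, with probability at least $1-\delta/2$. Finally, $\sum_tw_t\le2\Gamma_T(\mathcal X)$ by Fact 2, and $\sum_tz_t^2\le2Z$. ∎

**Proof of Theorem 3.** Since $R_T\le2DT$, we may assume $T$ exceeds a constant. We use at most four high-probability bounds, each at level $\delta/4$. Constants in Steps 1–3 do not depend on $C_1\ge1$.

*Step 1: the early rounds.* The multiplier in (4) is at most $C\sqrt{TL}\le Tb/2$. So (11) holds for $i\le T_0$. Since $s_{i-1}\ge T^{-1/2}$, it gives $s_{T_0}\le Cs_{i-1}(X_i)$ on $\mathcal X$. Square, average over $i\le T_0$, and apply Fact 2 and Lemma 1(a). For all $t\ge T_0$ we obtain
$$s_t\le C\lambda\ \text{ on }\mathcal X,\qquad\lambda:=(\rho/T_0)^{(1-\alpha)/2}.$$
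Steps 2 and 3 show that $|f_t(x^*)-f^*(x^*)|\le C\sqrt L\,s_t(x^*)$ for $T_0\le t\le T$.

*Step 2: case (a).* Put $\zeta=\theta(1+\alpha)/(1-\alpha)$ and $r=T^{-\zeta}$. The parameters satisfy $\lambda\le T^{-(1-\alpha)^2/8}$ and $\zeta d\le\alpha/8$. Hence
$$r^{-2m-d}\lambda^{1/(2m)}\le r,\qquad r^{1-\alpha}(T/\rho)^\alpha=\rho,\qquad1\le r^{1-d}\le\rho.$$

Let $F=\partial\mathcal X\cup\{x^*\}$ and $E=\{y\in\mathcal X:\operatorname{dist}(y,F)\le3r\}$. Partition $E$ into $N\le Cr^{1-d}$ sets, each contained in a ball of radius $4r$. Lemma 1(a), concavity and the identity $2\nu\alpha=d(1-\alpha)$ give
$$\Gamma_t(E)\le CN\log T+CN^{1-\alpha}(Tr^{2\nu}/\rho)^\alpha\le C\rho L.$$
Also, $r^2\Gamma_t(\mathcal X)\le C\rho$.

Let $\psi$ be the indicator of $\{y\in\mathcal X:\operatorname{dist}(y,F)\ge2r\}$, convolved with a standard mollifier of radius $r$. It is supported in $\mathcal X$, vanishes at $x^*$, and equals $1$ on $\mathcal X\setminus E$. The indicator has bounded Fourier transform, so Lemma 2 applies at scale $1$ with $M\le Cr^{-2m-d}$.

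Write $g=g_{t,x^*}$. Then $\langle g,\psi^2g\rangle_t=(\psi^2g)(x^*)=0$. By (2) and Step 1, $\|\psi g\|_2\le C\lambda\|\psi g\|_t$. Now (7) and Lemma 2(b) give
$$\|\psi g\|_t^2=\mathcal C_\psi(g,\psi g)\le Cr^{-2m-d}\lambda^{1/(2m)}\|g\|_t\|\psi g\|_t.$$
Thus $\|\psi g\|_t\le Cr\,s_t(x^*)$.

Split the noise term in (3) between $E$ and $\mathcal X\setminus E$. On the latter set, replace $g$ by $\psi g$. By Fact 1 for these two sets, the noise term is at most
$$C\rho^{-1/2}s_t(x^*)\Big(\sqrt{\Gamma_t(E)+L}+r\sqrt{\Gamma_t(\mathcal X)+L}\Big)\le C\sqrt L\,s_t(x^*).$$

*Step 3: case (b).* Here $\lambda^2\le(\rho/T)^{(1-\alpha^2)/2}$. Define $r$ by $\eta r^\nu=C\lambda$, with $C$ from Step 1. For large $T$ we have $r\le r_0$, and $\log(1/r)\le C\log T$. The function $\ell(y)=\min(r_0,r+|y-x^*|)$ is a scale function, and it satisfies (6) for $t\ge T_0$.

Apply Theorem 1 at $x^*$ with $p=\nu\alpha$. By Lemma 1(a), the square of the supremum is at most
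$$CL+C(Tr^{2\nu}/\rho)^\alpha\le CL+C(T/\rho)^{\alpha'}=CL+C\rho.$$
This gives the required bound at $x^*$.

*Step 4: regret.* For large $C_1$, the index at $x^*$ is at least $f^*(x^*)$ in every round $t>T_0$. In those rounds, $\Delta(X_t)\le bs_{t-1}(X_t)+z_t$. By (5), Lemma 3 and $1\le\rho\le T$,
$$R_T\le2DT_0+Cb\,\mathcal R(\rho)+C\sqrt{T\big(\rho+(T/\rho)^\alpha+L\big)}\le C\sqrt L\,\mathcal R(\rho).\qquad∎$$

## Appendix E: Technical Lemmas for Theorem 4

In this appendix, $f_t,s_t,g_{t,x},\Gamma_t$ and $\|\cdot\|_t$ refer to the kernel $\tilde k$ with $\rho=1$, and $\tilde H$ is its RKHS. Let $K$ be the Gram matrix at time $t$. Then $f_t(x)=\sum_iw_iY_i$, where
$$w=(I+K)^{-1}\big(\tilde k(X_j,x)\big)_{j\le t}.$$
Also $w_i=g_{t,x}(X_i)$, so $\sum_iw_i^2\le s_t(x)^2$.

**Lemma 4.** *Let $\vartheta=1/(2\sqrt{\log T})$. For every design with $t\le T$ points and every $x$,*
$$|w_i|\le4T\exp(-\vartheta|x-X_i|/h).$$

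*Proof.* Rescale so that $h=1$. For $a\in\mathbb R^d$ with $|a|=\vartheta$, put
$$A_{ij}=e^{a\cdot X_i}(I+K)_{ij}\,e^{-a\cdot X_j}.$$
For $\xi\sim N(0,I_d)$ we have the identity
$$e^{-|z|^2/2}\cosh(a\cdot z)=e^{\vartheta^2/2}\,\mathbb E\big[\cos(a\cdot\xi)\,e^{\mathrm i\xi\cdot z}\big].$$
Hence, for real $v$,
$$\begin{aligned}v^\top Av&=|v|^2+e^{\vartheta^2/2}\,\mathbb E\Big[\cos(a\cdot\xi)\Big|\sum_jv_je^{\mathrm i\xi\cdot X_j}\Big|^2\Big]\\&\ge|v|^2\big(1-e^{1/2}\,T\,\mathbb P(|a\cdot\xi|>\pi/2)\big).\end{aligned}$$
The probability is at most $2T^{-\pi^2/2}$. So $v^\top Av\ge|v|^2/2$, and therefore $\|A^{-1}\|\le2$. Choosing $a$ in the direction of $X_i-X_j$ gives
$$|(I+K)^{-1}_{ij}|\le2e^{-\vartheta|X_i-X_j|}.$$
Finally, $\tilde k(X_j,x)\le e^{1/2}e^{-\vartheta|X_j-x|}$. Sum over $j$ and use the triangle inequality. ∎

Put $\varepsilon=h^\nu$, $\Lambda=L^{3d+1}$ and $r=10hL^{3/2}$. Tile $\mathbb R^d$ by cubes $Q$ of side $r$, and keep the at most $Ch^{-d}$ cubes that meet $\mathcal X$. Let $3Q$ and $5Q$ denote concentric dilates, and let $n_t(Q)$ be the number of the first $t$ queries that lie in $3Q$.

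The unit-lengthscale squared exponential kernel has information gain $O(\log^{d+1}T)$ on a unit cube [16, Theorem 5]. Scaling and subadditivity give, for $t\le T$,
$$\Gamma_t(3Q)\le C(r/h)^d\log^{d+1}T\le C\Lambda.$$

**Lemma 5.** *There is a constant $C_0$ such that, with probability at least $1-\delta$, for all $t\le T$, all $Q$ and all $x\in Q\cap\mathcal X$,*
$$|f_t(x)-f^*(x)|\le C_0\varepsilon+C_0s_t(x)\big(\sqrt\Lambda+\varepsilon\sqrt{n_t(Q)}\big).\tag{13}$$

*Proof.* Let $\varphi$ be the $N(0,h^2I_d)$ density, and let $f^*_h$ be the low-frequency part of $f^*$ from (1). Define $q$ by $\hat q=e^{h^2|\xi|^2/2}\widehat{f^*_h}$. Then $f^*_h=\varphi*q$ and $\|q\|_\infty\le C\|\widehat{f^*}\|_1\le C$.

Set $u=\varphi*(q\mathbf 1_{5Q})$. This is an integral of the unit vectors $\tilde k(\cdot,y)$, so
$$\|u\|_{\tilde H}\le C(r/h)^d\le C\sqrt\Lambda.$$
Also $\|u\|_\infty\le C$. By (1) and the Gaussian tail bound, $|u-f^*|\le C\varepsilon$ on $3Q$.

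Since $u(x)=\langle u,g_{t,x}\rangle_{\tilde H}+\sum_iw_iu(X_i)$, we have
$$f_t(x)-f^*(x)=(u-f^*)(x)-\langle u,g_{t,x}\rangle_{\tilde H}+\sum_iw_i\big(\epsilon_i+(f^*-u)(X_i)\big).$$
The first two terms total at most $C\varepsilon+C\sqrt\Lambda\,s_t(x)$ in absolute value.

With probability at least $1-\delta$, we have $\max_{i\le T}|\epsilon_i|\le C\sqrt L$, and Fact 1 holds for every $3Q$ with logarithmic term at most $CL$. On this event the sum has three parts:

- The noise inside $3Q$ contributes at most $C\sqrt\Lambda\,s_t(x)$, by Fact 1.
- The approximation error inside $3Q$ contributes at most $C\varepsilon\sqrt{n_t(Q)}\,s_t(x)$, by Cauchy–Schwarz.
- Outside $3Q$, Lemma 4 gives $|w_i|\le4T^{-4}$. These terms contribute at most $CT^{-3}\sqrt L\le C\sqrt\Lambda\,s_t(x)$, by (2). ∎

**Proof of Theorem 4.** Work on the event of Lemma 5, and write $b=C_1\sqrt\Lambda$ with $C_1\ge2C_0$. Define
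$$I_t=f_{t-1}(X_t)+bs_{t-1}(X_t),\qquad N_t=\max_Qn_t(Q),\qquad M_j=2^j\lfloor\varepsilon^{-2}\rfloor.$$
Thus $I_t$ is the maximal index in round $t$. We prove by induction on $j\ge0$ that, for a constant $C'$ and all $0\le t<T$,
$$N_t\le M_j\quad\Longrightarrow\quad I_{t+1}\ge f^*(x^*)-C'(j+1)\Lambda\varepsilon.\tag{14}$$
For $j=0$, this follows from (13) at $x^*$ and the choice of $b$.

Assume (14) for $j$, and suppose $M_j<N_t\le M_{j+1}$. Let $\tau\le t$ be the first time at which $N_\tau=M_j$. At that time some $3Q$ contains $M_j$ queries. By Fact 2, one of them, say $X_i$ with $i\le\tau$, satisfies
$$s_t(X_i)\le s_{i-1}(X_i)\le C\sqrt{\Lambda/M_j}.$$
Since $M_j\ge\varepsilon^{-2}/2$, we get $bs_{i-1}(X_i)\le C\Lambda\varepsilon$. By (13), the estimation error at $X_i$, at both times $i-1$ and $t$, is at most
$$C\varepsilon+C\sqrt{\Lambda/M_j}\,\big(\sqrt\Lambda+\varepsilon\sqrt{2M_j}\big)\le C\Lambda\varepsilon.$$
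Therefore
$$I_{t+1}\ge f_t(X_i)\ge I_i-C\Lambda\varepsilon,$$
with $C$ independent of $j$ and $C'$. Since $N_{i-1}\le M_j$, the induction hypothesis applies to $I_i$. This proves (14) for $j+1$, provided $C'\ge C$.

As $N_t\le T$, we may take $j=\lceil\log_2T\rceil$ in (14). Combining it with (13), for $X_t\in Q$ we obtain
$$\Delta(X_t)\le CL\Lambda\varepsilon+Cs_{t-1}(X_t)\big(\sqrt\Lambda+\varepsilon\sqrt{n_T(Q)}\big).$$
Fact 2 and Cauchy–Schwarz give $\sum_{t:X_t\in Q}s_{t-1}(X_t)\le C\sqrt{\Lambda\,n_T(Q)}$. Moreover, $\sum_Qn_T(Q)\le CT$. Summing over the at most $Ch^{-d}$ cubes yields
$$R_T\le CL\Lambda\varepsilon T+C\Lambda\sqrt{Th^{-d}}+C\sqrt\Lambda\,\varepsilon T.$$
Since $\varepsilon T=\sqrt{Th^{-d}}=T^{\frac{\nu+d}{2\nu+d}}$ and $L\Lambda=L^{3d+2}$, the theorem follows. ∎
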